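# The possible rates for estimating a period in a superposition of periodic functions with unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of finitely many periodic functions of unknown shape is sampled $n$ times over a span $T$, in Gaussian white noise. We study the minimax risk for one of the periods over a small fixed neighbourhood of smooth reference components with pairwise disjoint spectra. Under polynomial bounds on the sampling step, we prove that this risk has exact order $n^{-\alpha}/T$. We then find all the values taken by $\alpha$ as the reference components and their number vary: they are $1/2$, $1/4$, and every rational number in $(0,1/6]$. For every graph with chromatic number $\chi\ge2$, we construct a superposition with $\alpha=1/6-1/(18\chi)$. Computing the minimax rate is therefore NP-hard.

## 1 Introduction.

Consider the observations

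$$X(j)=s_\theta(jt_n)+\varepsilon(j),\quad 1\le j\le n,\qquad s_\theta(t)=\sum_{u=1}^d f_u(t/\tau_u),\tag{1}$$

where the $\varepsilon(j)$ are independent $\mathcal N(0,\sigma_0^2)$ variables and $\sigma_0>0$. The parameter $\theta$ consists of the periods $\tau_u$ and the real $1$-periodic shapes $f_u$. The number $d$ is known, and $T=nt_n$ is the length of the record. We ask how accurately $\tau_1$ can be estimated.

For one component, efficient estimation goes back to Golubev (1988). Hall et al. (2000) treat random designs, Castillo (2007) obtains second-order efficiency, and Serra (2026) proves a Bernstein–von Mises theorem. For two components, Gassiat and Lévy-Leduc (2003) reach the rate $n^{-1/2}/T$ on a large class of identifiable pairs, for rational as well as irrational ratios of the periods. Further methods for several components are given by Hall and Yin (2003) and Lavielle and Lévy-Leduc (2005). In these results, not knowing the shapes costs at most a constant factor.

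We determine how much it can cost when the periods are close to commensurate. We work in a setting that looks favourable: the shapes and periods are known to lie close to reference values, and no two reference components have a frequency in common. For $d=2$, the efficient information matrix of Gassiat and Lévy-Leduc is then diagonal and positive definite. Under the assumptions of section 2, we prove the following.

- The local minimax risk for $\tau_1$ has exact order $n^{-\alpha}/T$ (Theorem 1).
- The set of possible exponents, over all $d$, is exactly $\{1/2,1/4\}\cup(\mathbb Q\cap(0,1/6])$ (Theorem 2).
- The exponent can encode the chromatic number of any graph with an edge (Theorem 3).

The slow rates occur exactly when every frequency of the first component is a multiple of the fundamental frequency of some other component. With unrestricted shapes, the other components could then absorb the first one, so it is the approximate knowledge of the shapes that makes $\tau_1$ identifiable. For $d=2$, such points lie outside the class treated by Gassiat and Lévy-Leduc. Our results thus limit the extensions of their theorem and do not contradict it. We do not address their question about the best asymptotic variance.

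The closest rate results concern colliding point masses. In super-resolution, a cluster of $p$ spikes is resolved at noise level $\sigma$ down to the scale $\sigma^{1/(2p-1)}$; see Donoho (1992) and Batenkov et al. (2021). For finite mixtures, Heinrich and Kahn (2018) and Ho and Nguyen (2016) obtain rates $n^{-1/(2k)}$, where $k$ is an integer. We borrow moment matching and annihilating polynomials from this literature, and the extraction of scales along a subsequence from Heinrich and Kahn. The reduction to a modulus of continuity follows Donoho and Liu (1991).

The new feature of (1) is that one period takes part in several clusters, one for each harmonic. This coupling produces exponents that are not reciprocals of integers. I know of no earlier result of this kind for periods. In the different setting of network experiments, Kandiros et al. (2026) conjecture that minimax risks are NP-hard to approximate.

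Section 2 gives the assumptions and a deterministic problem that governs the risk. Section 3 establishes the rate, and section 4 finds the possible exponents. The technical proofs are collected in section 5.

## 2 General ideas and assumptions.

Write $c_k(f)$ for the Fourier coefficients of $f$. Fix $\beta\ge1$ and put $\|f\|=\sum_k(1+|k|)^\beta|c_k(f)|$. Given a reference point $\theta^0=(\tau_u^0,f_u^0)_{u\le d}$, define

$$\Theta(\eta)=\{\theta:\ |\tau_u-\tau_u^0|\le\eta,\ \|f_u-f_u^0\|\le\eta\ \text{ for all }u\},$$

$$R_n(\eta)=\inf_{\hat\tau}\sup_{\theta\in\Theta(\eta)}E_\theta|\hat\tau-\tau_1|.$$

The spectrum of the $u$-th reference component is $\mathrm{Sp}_u=\{k/\tau_u^0:\ k\ge1,\ c_k(f_u^0)\ne0\}$. We assume:

**(A1)** Each $f_u^0$ is $C^\infty$ and has smallest period $1$.

**(A2)** The sets $\mathrm{Sp}_1,\dots,\mathrm{Sp}_d$ are pairwise disjoint.

**(N)** For some $\gamma>0$, $\ n^{\gamma-1}\le t_n\le n^{-1/(2\beta)}$.

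For instance, $\beta=2$ and $t_n=n^{-1/3}$ satisfy (N), and this step is also allowed by Gassiat and Lévy-Leduc. We write $A\asymp B$ when $A/B$ stays between two positive constants. The constant $C$ may change from line to line.

### 2.1 Masked frequencies.

The *masks* of a frequency $\lambda\in\mathrm{Sp}_u$ are the elements of

$$M(\lambda)=\{v\ne u:\ \lambda\tau_v^0\text{ is an integer}\}.$$

By (A2), a mask has no energy at $\lambda$ at the reference point. Elsewhere in $\Theta(\eta)$ it may have a little. Parametrize the periods by

$$1/\tau_v=(1+x_v/T)/\tau_v^0.\tag{2}$$

Each $v\in M(\lambda)\cup\{u\}$ then has a spectral line at $\lambda(1+x_v/T)$. A displacement of $x_u$ can be partly hidden by small amplitudes on the lines of the masks. How well it is hidden depends on where the masks sit, and on how far they can themselves move unnoticed.

Put $\mathcal E_u=\{M(\lambda):\lambda\in\mathrm{Sp}_u\}$. More generally, a *pattern* is a set $U$ of $d$ elements with a distinguished *root* $o$, together with a nonempty family $\mathcal E_u$ of subsets of $U\setminus\{u\}$ for each $u$. The pattern of $\theta^0$ has root $o=1$.

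### 2.2 A deterministic problem.

Let $x,x'\in\mathbb R^U$ and $\Delta_u=|x_u-x_u'|$. For $E\in\mathcal E_u$, consider the measures

$$\mu=\delta_{x_u}-\delta_{x_u'}+\sum_{v\in E\cup\{u\}}(b_v\delta_{x_v}+b_v'\delta_{x_v'}),\qquad b_v,b_v'\in[-\eta,\eta],\tag{3}$$

where a coefficient must vanish if its point lies outside $[x_u-1,x_u+1]$. The pair $(x,x')$ *passes the test $(u,E)$ at level $(\eta,\sigma)$* if $\Delta_u\le1$ and one such measure satisfies

$$\Big|\int(z-x_u)^q\,d\mu(z)\Big|\le\sigma,\qquad 0\le q\le2|E|+1.\tag{4}$$

The pair is *$(\eta,\sigma)$-admissible* if it passes every test. Let $\omega_u(\eta,\sigma)$ be the supremum of $\Delta_u$ over admissible pairs.

We use two elementary tools. First, a divided difference of order $q$ of a function $g$ is bounded by $\sup|g^{(q)}|/q!$. By Newton's formula, the polynomial interpolating $g$ at $p$ distinct points of an interval $I\subset[-1,1]$ therefore has coefficients bounded by $C_p\max_{q<p}\sup_I|g^{(q)}|$. In particular, (4) implies

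$$\Big|\int g\,d\mu\Big|\le C\sigma\max_{q<2d}\sup|g^{(q)}|.\tag{5}$$

The second tool constructs measures that satisfy (4).

**Lemma 1.** *Given $d$ and $\eta$, there are $\kappa,C>0$ with the following property. Suppose $x_u\neq x_u'$. Let $S\subset[x_u-1,x_u+1]$ consist of $x_u$, $x_u'$ and some of the points $x_v,x_v'$, $v\in E$. Put $\Pi(z)=\prod_{z'\in S\setminus\{z\}}|z-z'|$. If*

$$\Delta_u\le\kappa|z-x_u|\quad\text{and}\quad\Pi(x_u)\le\kappa\,\Pi(z)\qquad\text{for all }z\in S\setminus\{x_u,x_u'\},$$

*then the test $(u,E)$ is passed at level $(\eta,C\,\Pi(x_u))$.*

*Proof.* Let $P(z)=\prod_{z'\in S}(z-z')$ and $\mu=P'(x_u)\sum_{z\in S}\delta_z/P'(z)$. Its mass is $1$ at $x_u$, is $-1+O(\kappa)$ at $x_u'$, and has modulus at most $\kappa$ elsewhere. So $\mu$ has the form (3) for small $\kappa$. Each moment in (4) is $P'(x_u)$ times a divided difference of $(z-x_u)^q$, and this divided difference is bounded. □

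## 3 The minimax rate.

### 3.1 The exponents of a pattern.

**Proposition 1.** *For every pattern and every $u$, there is a rational number $r_u\in[1/(2d-1),1]$ such that, for each sufficiently small $\eta>0$,*

$$\omega_u(\eta,\sigma)\asymp\sigma^{r_u}\qquad(\sigma\to0).$$

The proof is in section 5. We call $r_o$ the *exponent of the pattern*.

### 3.2 Lower bound and rate-optimal estimation.

For each $u$ and each $E\in\mathcal E_u$, select one $\lambda\in\mathrm{Sp}_u$ with $M(\lambda)=E$. Let $\Lambda$ be the finite set of selected frequencies. Choose $g_0>0$ such that each $\lambda\in\Lambda$ is at distance at least $3g_0$ from all other points of $\bigcup_v\mathbb Z/\tau_v^0$. Put $I_\lambda=[\lambda-g_0,\lambda+g_0]$.

Fix a $C^\infty$ function $\phi$ with integral $1$ and compact support in $(0,1)$. For $Y\in\mathbb C^n$ and $0\le q<2d$, let

$$D_q(Y,\xi)=\frac1n\sum_{j=1}^n\phi^{(q)}(j/n)\,e^{-2i\pi\xi jt_n}\,Y(j).$$

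A signal is identified with its vector of samples. The estimator has two steps:

- $\tilde\theta$ minimizes $\max_{\lambda\in\Lambda,\,q}\sup_{\xi\in I_\lambda}|D_q(X-s_\theta,\xi)|$ over $\Theta(\eta)$.
- $\hat\theta$ minimizes $\max_{\lambda\in\Lambda,\,q}|D_q(X-s_\theta,\tilde\xi_\lambda)|$ over $\Theta(\eta)$, where $\tilde\xi_\lambda=\lambda\tau_u^0/\tilde\tau_u$ for $\lambda\in\mathrm{Sp}_u$.

Both minimizations are carried out up to $n^{-1/2}$ over a countable dense subset, which ensures measurability.

**Theorem 1.** *Assume (A1), (A2) and (N). Let $r$ be the exponent of the pattern of $\theta^0$, and let $\alpha=r/2$. For every sufficiently small $\eta>0$,*

$$R_n(\eta)\asymp\frac{n^{-\alpha}}{T}\qquad(n\to\infty),$$

*and $\hat\tau_1$ attains this rate.*

*Proof.* For $\lambda\in\mathrm{Sp}_u$, write $A_\lambda=c_{\lambda\tau_u^0}(f_u^0)$.

*Lower bound.* Fix $\eta'>0$ small compared with $\eta$. Take an $(\eta',n^{-1/2})$-admissible pair with $\Delta_1\asymp n^{-\alpha}$. Shorten to $2$ every gap longer than $2$ between consecutive points of the pair. This preserves the tests and the $\Delta_u$, so after a translation all the points lie in $[0,4d]$. Define the periods of $\theta$ and $\theta'$ from $x$ and $x'$ by (2).

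To define the shapes, start from the $f_v^0$. For each $u$ and each $\lambda\in\mathrm{Sp}_u$, let $\mu_\lambda$ be the measure (3) for the test $(u,M(\lambda))$. For $v\in M(\lambda)\cup\{u\}$, add $A_\lambda b_v$ to the coefficient of index $\lambda\tau_v^0$ in $f_v$, and add $-A_\lambda b_v'$ to the same coefficient in $f_v'$. Make the conjugate changes at negative indices.

By (A1), these changes have norm $O(\eta')$. Hence $\theta,\theta'\in\Theta(\eta)$ for large $n$. By construction,

$$s_\theta(t)-s_{\theta'}(t)=2\,\mathrm{Re}\sum_\lambda A_\lambda e^{2i\pi\lambda t}\int e^{2i\pi\lambda zt/T}\,d\mu_\lambda(z).$$

By (5), on $[0,T]$ this is bounded by $Cn^{-1/2}\sum_\lambda|A_\lambda|(1+\lambda)^{2d}=O(n^{-1/2})$. The two Gaussian laws thus have bounded Kullback–Leibler divergence, while $|\tau_1-\tau_1'|\asymp n^{-\alpha}/T$. Le Cam's two-point inequality gives the lower bound.

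*Upper bound.* We use two lemmas, proved in section 5.

**Lemma 2.** *There are $y_0,\sigma_*,C_0,C>0$ such that the following holds for small $\eta$ and large $n$. Let $\theta,\theta'\in\Theta(\eta)$ have coordinates $x,x'$ in (2). Let $\lambda\in\Lambda\cap\mathrm{Sp}_u$ and $|y-x_u|\le y_0$. Then $\xi=\lambda(1+y/T)$ lies in $I_\lambda$. If moreover $n^{-1/2}\le\sigma\le\sigma_*$ and*

$$\max_{q<2d}|D_q(s_\theta-s_{\theta'},\xi)|\le\sigma,$$

*then $(x,x')$ passes the test $(u,M(\lambda))$ at level $(C_0\eta,C\sigma)$.*

**Lemma 3.** *Let $Z(J)=\max_q\sup_{\xi\in J}|D_q(\varepsilon,\xi)|$. Uniformly over intervals $J$ of length $O(1/T)$, one has $E\,Z(J)=O(n^{-1/2})$. The event $\Omega=\{\max_{\lambda\in\Lambda}Z(I_\lambda)\le n^{-1/4}\}$ has probability $1-O(n^{-2})$.*

Let $\theta$ be the true parameter and work on $\Omega$. The definition of $\tilde\theta$ gives $|D_q(s_\theta-s_{\tilde\theta},\xi)|\le3n^{-1/4}$ on every $I_\lambda$. By Lemma 2 with $y=x_u$, the pair $(x,\tilde x)$ is $(C_0\eta,Cn^{-1/4})$-admissible. Proposition 1 then gives $|\tilde x_u-x_u|\le y_0$ for all $u$ when $n$ is large.

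Thus $\tilde\xi_\lambda$ belongs to the nonrandom interval $J_\lambda=\{\lambda(1+y/T):|y-x_u|\le y_0\}\subset I_\lambda$. Put $Z=\max_\lambda Z(J_\lambda)$. The definition of $\hat\theta$ gives

$$|D_q(s_\theta-s_{\hat\theta},\tilde\xi_\lambda)|\le2Z+n^{-1/2}.$$

Lemma 2 with $y=\tilde x_u$ and Proposition 1 now yield $|\hat x_1-x_1|\le C(Z+n^{-1/2})^r$. Since $r\le1$, Jensen's inequality and Lemma 3 give, uniformly in $\theta$,

$$E_\theta|\hat\tau_1-\tau_1|\le Cn^{-r/2}/T+O(n^{-2})=O(n^{-\alpha}/T).\qquad\square$$

*Remark.* If the shapes are known to equal the $f_u^0$, the same argument applies with all $b_v,b_v'$ equal to zero. Then (4) gives $\Delta_u\le\sigma$, and the rate $n^{-1/2}/T$ is attained. The losses found below are therefore due to the unknown shapes.

## 4 The possible exponents.

### 4.1 The two isolated values.

Call $u$ *exposed* if $\emptyset\in\mathcal E_u$. Draw an arrow $u\to v$ if $\{v\}\in\mathcal E_u$.

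**Proposition 2.** *If the root is exposed, then $r_o=1$. If it is not exposed, but a directed path from it reaches an exposed element or a directed cycle, then $r_o=1/2$. In all other cases $r_o\le1/3$.*

The proof is in section 5. For $d=2$ the third case cannot occur, so $\alpha\in\{1/2,1/4\}$. Two cosines with $\tau_2^0=2\tau_1^0$ give $\alpha=1/4$.

### 4.2 Grafting patterns.

Let $\mathcal P$ be a pattern with exponent $a$. Let $H$ be a nonempty family of nonempty subsets of a finite set $V$. The *graft* $H[\mathcal P]$ consists of disjoint copies $\mathcal P_v$ of $\mathcal P$, with roots $v\in V$, and a new root $o$ with $\mathcal E_o=H$.

Call $r\in(0,a)$ *feasible* if there is $\ell\in[0,r]^V$ such that, for every $E\in H$,

$$r+\sum_{v\in E}\ell_v+\sum_{v\in B(E)}\ell_v\ge1,\tag{6}$$

where

$$B(E)=\Big\{v\in E:\ \sum_{w\in E}(\ell_w-\ell_v)_+\ge a-r\Big\}.\tag{7}$$

Let $F_H(a)$ be the infimum of the feasible $r$, with $F_H(a)=a$ if there are none. This defines $F_H$ for all real $a\in(0,1]$.

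**Proposition 3.** *If $F_H(a)<a$, the exponent of $H[\mathcal P]$ is $F_H(a)$.*

The proof is in section 5. Informally, the root moves by $\sigma^r$, while mask $v$ sits at distance $\sigma^{\ell_v}$ and can move only by $\sigma^a$. A distant mask acts as a lever: its small movement offsets a larger movement of the root. The set $B(E)$ consists of the masks that are far enough away to do this.

Replacing $H$ by two disjoint copies of itself does not change $F_H$. We call the resulting graft *doubled*. Start from the one-point pattern, with $\mathcal E_o=\{\emptyset\}$, and apply doubled grafts repeatedly. Let $\mathcal R$ be the set of exponents so obtained. Then $1\in\mathcal R$, and

$$a\in\mathcal R,\quad F_H(a)<a\quad\Longrightarrow\quad F_H(a)\in\mathcal R.\tag{8}$$

**Lemma 4.** *Every pattern obtained in this way is the pattern of a reference point satisfying (A1) and (A2).*

*Proof.* Give the components distinct primes $p_u$. Put $p_E=\prod_{v\in E}p_v$, with $p_\emptyset=1$, and set

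$$\tau_u^0=1/p_u,\qquad f_u^0(t)=\sum_{E\in\mathcal E_u}\cos(2\pi p_Et).\tag{9}$$

The frequencies of component $u$ are the numbers $p_up_E$, and $M(p_up_E)=E$.

The successive grafts arrange the components in a tree, in which each $E\in\mathcal E_u$ consists of children of $u$. So the set $\{u\}\cup E$ determines $u$, which proves (A2). Because of the doubling, the members of $\mathcal E_u$ have empty intersection. The $p_E$ therefore have greatest common divisor $1$, which proves (A1). □

### 4.3 All rational exponents, and chromatic numbers.

**Theorem 2.** *As $d$ and $\theta^0$ vary subject to (A1) and (A2), the exponent $\alpha$ of Theorem 1 takes exactly the values in*

$$\{1/2,\ 1/4\}\ \cup\ \big(\mathbb Q\cap(0,1/6]\big).$$

*Each value occurs with trigonometric polynomials as reference shapes and distinct primes as fundamental frequencies.*

**Theorem 3.** *Let $G$ be a graph with $K$ vertices and chromatic number $\chi\ge2$. One can construct in polynomial time a reference point of the form (9), with $10K+1$ components, such that under (N) and for small $\eta$,*

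$$R_n(\eta)\asymp\frac1T\,n^{-\frac16+\frac1{18\chi}}.$$

*Deciding whether $\alpha\le4/27$ for a reference point of the form (9) is NP-hard.*

Both theorems rest on the next computation. A graph is identified with its family of edges. For $k\ge1$, take three disjoint sets of $k+1$ points. Let $H_k$ consist of all pairs inside one of these sets and all triples with one point in each.

**Lemma 5.** *Let $1/4<a\le1/3$. Then*

$$F_H(a)-\frac14=\frac m{m+4}\Big(a-\frac14\Big),\tag{10}$$

*with $m=3\chi-4$ if $H$ is a graph with chromatic number $\chi\ge2$, and with $m=3k$ if $H=H_k$.*

*Proof.* For $r<a$, put

$$y_v=\frac{r-\ell_v}{a-r}\ge0,\qquad\Gamma=\frac{4r-1}{a-r}.$$

The quantity $\Gamma$ increases with $r$. It equals $m$ at $r_m=(1+ma)/(4+m)$, which is the value claimed in (10). It suffices to show that feasibility forces $\Gamma\ge m$, and that $r_m$ is feasible. Since $r_m\le1/3$, we have $r_m/(a-r_m)\ge m$. So at $r=r_m$ the constraint $\ell_v\ge0$ holds whenever $y_v\le m$.

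By (7), $v\in B(E)$ means $\sum_{w\in E}(y_v-y_w)_+\ge1$. Consider a pair $E=\{v,w\}$ with $y_v\ge y_w$. Since $3r<1$, condition (6) needs $B(E)\ne\emptyset$. It is therefore equivalent to

$$y_v-y_w\ge1\quad\text{and}\quad y_w+2y_v\le\Gamma.\tag{11}$$

*Graphs.* Suppose that $r$ is feasible. Some edge has $y\ge\chi-2$ at both ends, since otherwise $v\mapsto\min(\lfloor y_v\rfloor,\chi-2)$ would be a proper colouring with $\chi-1$ colours. For this edge, (11) gives

$$\Gamma\ge(\chi-2)+2(\chi-1)=m.$$

Conversely, a proper colouring $y:V\to\{0,\dots,\chi-1\}$ satisfies (11) with $\Gamma=m$.

*The family $H_k$.* Suppose that $r$ is feasible and $\Gamma<3k$. In each of the three sets, (11) shows that the largest value of $y$ is at least $k$ and the second largest is at least $k-1$. By (11) again, the largest lies in $[k,k+\frac12)$. The triple $E$ formed by the three maximizers then has $B(E)=\emptyset$. For this triple, (6) reads $\sum_{v\in E}y_v\le\Gamma<3k$, which is false.

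Conversely, give $y$ the values $0,\dots,k$ on each set. With $\Gamma=3k$, every pair satisfies (11). Every triple has $\sum_{v\in E}y_v\le\Gamma$, which implies (6). □

To go below $1/4$ we need only qualitative information. The following lemma is proved in section 5.

**Lemma 6.** *Let $N\ge4$, let $H$ consist of all $(N-1)$-element subsets of a set of $N^3$ points, and let $F=F_H$.*

1. *$F(1/(N-1))=1/N$, and $F(a)<a$ whenever $a>1/(N+1)$.*
2. *$F$ is continuous and nondecreasing, and maps rationals to rationals.*
3. *If $a'<a''$ are rational, every rational in $[F(a'),F(a'')]$ equals $F(a)$ for some rational $a\in[a',a'']$.*

*Proof of Theorem 2.* Propositions 1 and 2 exclude all other values. By Lemma 4, it remains to show that $\mathcal R$ contains $1$, $1/2$ and $\mathbb Q\cap(0,1/3]$.

*Reciprocals of integers.* Take $a=1$, and let $H$ consist of one set of $N-1\ge1$ points. The value $r=1/N$ is feasible, with $\ell\equiv r$. If $r<1/N$, the sums in (7) are at most $(N-1)r<1-r$. Then $B(E)=\emptyset$ and (6) fails. Hence $1/N\in\mathcal R$ for all $N\ge1$.

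*The interval $[1/4,1/3]$.* By (8) and Lemma 5, if $a\in\mathcal R\cap(1/4,1/3]$, we may multiply $a-1/4$ by $m/(m+4)$ and remain in $\mathcal R$. This holds for every $m\ge2$ with $m\not\equiv1\pmod3$.

Taking $m=4k$ gives the factor $k/(k+1)$ when $k\not\equiv1\pmod3$. When $k\equiv1\pmod3$, use

$$\frac k{k+1}=\frac{2k}{2k+1}\cdot\frac{2k+1}{2k+2},$$

in which both factors are already available. Every rational in $(0,1)$ is a telescoping product of factors $k/(k+1)$. Starting from $a=1/3$, we obtain all rationals in $(1/4,1/3]$.

*The lower intervals.* Let $N\ge4$, and suppose that $\mathcal R$ contains the rationals of $[1/N,1/(N-1)]$. Take $F$ from Lemma 6. Put $a_0=1/(N-1)$, and $a_{k+1}=F(a_k)$ as long as $a_k>1/(N+1)$.

These numbers are rational and strictly decreasing, and $a_1=1/N$. Since $F$ is continuous and has no fixed point above $1/(N+1)$, they either reach $[0,1/(N+1)]$ or converge to $1/(N+1)$.

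Suppose that $a_k>1/(N+1)$ and that $\mathcal R$ contains the rationals of $[a_k,a_{k-1}]$. By Lemma 6 and (8), it contains those of $[a_{k+1},a_k]$. It follows that $\mathcal R$ contains all rationals of $[1/(N+1),1/N]$. Induction on $N$ completes the proof. □

*Proof of Theorem 3.* The doubled graft of a single pair on the one-point pattern has five components and exponent $1/3$. The doubled graft of $G$ on this pattern has $10K+1$ components. By Proposition 3 and (10), its exponent is

$$\frac14+\frac{3\chi-4}{3\chi}\cdot\frac1{12}=\frac13-\frac1{9\chi}.$$

Apply Lemma 4 with the first $10K+1$ primes, and then Theorem 1. Each frequency is a product of at most three of these primes, so the construction takes polynomial time. Finally, $\alpha\le4/27$ if and only if $\chi\le3$, and 3-colourability is NP-complete (Garey and Johnson, 1979). □

## 5 Proofs.

### 5.1 Proof of Proposition 1.

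Let $\eta\le1/(4d)$ and $\sigma\le1$. Moving only $x_u$, by $\sigma$, and taking all coefficients in (3) equal to zero shows that $\omega_u\ge\sigma$.

Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. For an admissible pair with $\Delta_u>0$, apply (5) to $\psi((z-x_u)/\Delta_u)$. This gives $1-2d\eta\le C\sigma\Delta_u^{-(2d-1)}$. Hence

$$\sigma\le\omega_u(\eta,\sigma)\le C\sigma^{1/(2d-1)}.\tag{12}$$

We use two standard facts of real algebraic geometry (Bochnak et al., 1998). A set defined by a first-order formula in polynomial inequalities is semialgebraic. A positive semialgebraic function of $\sigma>0$ is asymptotic to $c\sigma^r$ at $0$, for some $c>0$ and $r\in\mathbb Q$. By the first fact, $\omega_u$ is semialgebraic in $(\eta,\sigma)$. By the second, it has a rational exponent $r(\eta)$ for each $\eta$.

Describe the graph of $\omega_u$ by sign conditions on finitely many polynomials in $(\eta,\sigma,\omega)$. Fix $\eta$, and multiply together those that do not vanish identically in $(\sigma,\omega)$. The product is nonzero and has degree at most some $D$ independent of $\eta$. It vanishes on the graph of $\omega_u(\eta,\cdot)$, because that graph has empty interior.

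Two of its monomials must then have the same order as $\sigma\to0$ along the graph. So $r(\eta)$ is a ratio of integers of modulus at most $D$, and takes only finitely many values. It is also monotone in $\eta$, hence constant for small $\eta$. The bounds on $r_u$ follow from (12). □

### 5.2 Proof of Lemma 2.

*Isolating the lines near $\lambda$.* Put $W(z)=\int\phi(t)e^{2i\pi zt}dt$ and $W_q(z)=(-2i\pi z)^qW(z)$. These functions decrease faster than any power. For $Y(j)=e^{2i\pi\nu jt_n}$, Poisson summation gives

$$D_q(Y,\xi)=\sum_{l\in\mathbb Z}W_q\big(T(\nu-\xi)-ln\big).$$

We apply this to each harmonic $\nu=k/\tau_v$ of $s_\theta$. For small $\eta$, the harmonics with $k/\tau_v^0=\lambda$ lie within $g_0/2$ of $\lambda$. All others lie at distance at least $2g_0$ from $\lambda$. In particular, $\xi\in I_\lambda$ for large $n$.

The harmonics with $|\nu|>1/(4t_n)$ have total amplitude $O(t_n^\beta)$, so by (N) they contribute $O(n^{-1/2})$. For the remaining ones, $|T(\nu-\xi)|\le n/2$, and the terms $l\ne0$ sum to $O(1/n)$. If $k/\tau_v^0\ne\lambda$, the term $l=0$ is also $O(1/n)$, because $T|\nu-\xi|\ge g_0n^\gamma$. Therefore

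$$D_q(s_\theta-s_{\theta'},\xi)=A_\lambda\int W_q(\lambda(z-y))\,d\mu(z)+O(n^{-1/2}).$$

By (A2), $\mu$ has the form (3), but with complex coefficients of modulus at most $C_0\eta$ and no restriction on its support. Here $C_0=\max_{\lambda\in\Lambda}|A_\lambda|^{-1}$.

Translate so that $x_u=0$. Choose $y_0\le1$ such that $|W(\lambda z)|\ge1/2$ for $|z|\le2y_0$ and $\lambda\in\Lambda$. The hypothesis now gives

$$\int P(z)\,W(\lambda(z-y))\,d\mu(z)=O(\sigma)\tag{13}$$

for every polynomial $P$ of degree less than $2d$ with bounded coefficients.

*Discarding distant points.* At most $2d-1$ of the points in (3) are nonzero. So for some $0\le k<2d$, none has its modulus in $(ky_0/(2d),(k+1)y_0/(2d)]$. Call the points in $I=[-ky_0/(2d),ky_0/(2d)]$ inner, and the others outer. Put

$$G(z)=W(\lambda(z-y))\prod_{z'\text{ outer}}(1-z/z'),$$

where the product runs over distinct points. On $I$, each linear factor is at least $1/(2d)$, and its slope has modulus at most $2d/y_0$. Hence, for $q<2d$, the function $z^q/G(z)$ has bounded derivatives up to order $2d$ on $I$.

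Let $Q$ interpolate this function at the distinct inner points. By section 2.2, $Q$ has bounded coefficients. The function $QG$ equals $z^q$ at inner points and vanishes at outer points. Its polynomial factor has degree less than $2d$, so (13) gives $\int_Iz^q\,d\mu=O(\sigma)$.

If $x_u'$ were outer, then $|\mu(I)|\ge1-2dC_0\eta$. For small $\eta$ and $\sigma_*$, this contradicts the case $q=0$. So $x_u'$ is inner, and the real part of the restriction of $\mu$ to $I$ is the required measure. □

### 5.3 Proof of Lemma 3.

The real and imaginary parts of $D_q(\varepsilon,\xi)$ and $T^{-1}\partial_\xi D_q(\varepsilon,\xi)$ are centred Gaussian variables with variance $O(1/n)$, uniformly in $\xi$. If $J$ has length $1/T$, then

$$\sup_J|D_q|\le T\int_J|D_q|+\int_J|\partial_\xi D_q|.$$

Minkowski's inequality gives $E\,Z(J)^p\le C_pn^{-p/2}$ for every $p\ge1$, which proves the first claim. For the second, cover the $I_\lambda$ by $O(T)=O(n)$ such intervals and use Markov's inequality with $p=12$. □

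### 5.4 Proof of Proposition 2.

*Bounds on admissible pairs.* If $u$ is exposed, (4) with $q=1$ gives $(1-\eta)\Delta_u\le\sigma$. Thus $r_u=1$.

Suppose next that $u\to v$, $\Delta_u>0$ and $\Delta_v\le2\Delta_u$. Let $Q(z)=(z-x_u')/(x_u-x_u')$. If $|x_v-x_u|>4\Delta_u$, multiply $Q$ by $(z-x_v)/(x_u-x_v)$. In both cases $Q(x_u)=1$, $Q(x_u')=0$, and $|Q|\le7$ at $x_v$ and $x_v'$. The coefficients of $Q$ in powers of $z-x_u$ are $O(\Delta_u^{-2})$. So (4) gives $1-28\eta\le C\sigma\Delta_u^{-2}$, that is, $\Delta_u^2\le C_1\sigma$.

Consequently, if $\Delta_o^2>C_1\sigma$, then $\Delta$ more than doubles at each step of every directed path from $o$. Such a path cannot go round a cycle. For small $\sigma$, it cannot reach an exposed element either. Hence $r_o\ge1/2$ in the second case of the proposition.

*Constructions.* Number the components $1,\dots,d$, and put $x_u=uh$ with $h\to0$. Let $c>0$ be a small constant. Any test $(u,E)$ with $\Delta_u=0$ is passed with $\mu=0$.

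Suppose that $o$ is not exposed. Move only $x_o$, by $ch$. For $E\in\mathcal E_o$, take $S=\{x_o,x_o',x_v\}$ with any $v\in E$. Then $\Pi(x_o)\asymp ch^2$ and $\Pi(x_v)\asymp h^2$. By Lemma 1, the pair is $(\eta,Ch^2)$-admissible. Thus $r_o\le1/2$.

In the third case, let $U_o$ consist of $o$ and the elements reachable from it. It contains no exposed element and no cycle. Let $l(u)<d$ be the length of the longest path from $o$ to $u$. Put $x_u'=x_u+c^{d-l(u)}h$ on $U_o$, and $x_u'=x_u$ elsewhere. Consider a test $(u,E)$ with $u\in U_o$.

- If $E$ contains two elements $v,w$, take $S=\{x_u,x_u',x_v,x_w\}$. Then $\Pi\asymp h^3$ at $x_v$ and $x_w$.
- If $E=\{v\}$, then $v\in U_o$ and $\Delta_u\le c\Delta_v$. Take $S=\{x_u,x_u',x_v,x_v'\}$. Then $\Pi\asymp\Delta_vh^2$ at $x_v$ and $x_v'$.

In both cases $\Pi(x_u)\asymp\Delta_uh^2$ and $\Delta_u\le ch$, and the implied constants do not depend on $c$. For small $c$, Lemma 1 shows that the pair is $(\eta,Ch^3)$-admissible. Since $\Delta_o=c^dh$, we get $r_o\le1/3$. □

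### 5.5 Proof of Proposition 3.

Let $r_o$ be the exponent of the graft and $d$ its number of components. Fix a sufficiently small $\eta$. We prove two statements, which together imply the proposition.

**(a) If $r$ is feasible, then $r_o\le r$.**

Number the elements of $V$ from $1$ to $|V|$, and put $L_v=\sigma^{\ell_v}$. On each $\mathcal P_v$, choose an $(\eta,\sigma)$-admissible pair with $\Delta_v\asymp\sigma^a$. The tests are invariant under translation, so we can arrange that

$$x_v=\frac{v}{2|V|}L_v.$$

Put $x_o=0$ and $x_o'=c\sigma^r$, with $0<c\le1/(4|V|)$.

We have $\sigma^a=o(\sigma^r)$ and $\sigma^r\le L_v\le1$. So for small $\sigma$, the points $x_v,x_v'$ lie in $[-1,1]$ at distance $\asymp L_v$ from $x_o$ and $x_o'$. For $w\ne v$, they lie at distance $\asymp\max(L_v,L_w)$ from $x_w$ and $x_w'$. The implied constants do not depend on $c$.

Only the tests $(o,E)$ remain to be checked. Take

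$$S=\{x_o,x_o'\}\cup\{x_v:v\in E\}\cup\{x_v':v\in B(E)\}.$$

Write $e_v=2$ for $v\in B(E)$ and $e_v=1$ for the other $v\in E$. By (6),

$$\Pi(x_o)\asymp c\,\sigma^r\prod_{v\in E}L_v^{e_v}\le\sigma.$$

For $v\in E$ and $z\in S\cap\{x_v,x_v'\}$,

$$\Pi(z)\asymp\sigma^{a(e_v-1)}L_v^2\prod_{w\in E\setminus\{v\}}\max(L_v,L_w)^{e_w}.$$

If $v\notin B(E)$, it follows that $\Pi(x_o)/\Pi(z)\le Cc\,\sigma^r/L_v\le Cc$. If $v\in B(E)$, then (7) gives

$$\frac{\Pi(x_o)}{\Pi(z)}\le Cc\,\sigma^{\,r-a+\sum_{w\in E}(\ell_w-\ell_v)_+}\le Cc.$$

Also $\Delta_o\le Cc|z|$. For small $c$, Lemma 1 applies and gives $\omega_o(\eta,C\sigma)\ge c\sigma^r$. This proves (a).

**(b) If $r_o<a$, then $r_o$ is feasible.**

Write $r=r_o$. Along a sequence $\sigma\to0$, choose admissible pairs with $x_o=0$ and $\Delta:=\Delta_o\asymp\sigma^r$. Their restrictions to the $\mathcal P_v$ are admissible, so $\Delta_v=O(\sigma^a)=o(\Delta)$ for $v\in V$.

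Put $L_v=\min\{1,\max(\Delta,|x_v|)\}$. After passing to a subsequence,

$$L_v=\sigma^{\ell_v+o(1)}\quad\text{with }\ell_v\in[0,r].$$

We may also assume that each $v$ is either always *near*, meaning $|x_v|\le\Delta$, or always *far*. A near $v$ has $\ell_v=r$, so it belongs to no $B(E)$.

Suppose that (6) fails for some $E\in H$. Let $\mu$ be the measure of the test $(o,E)$, and put

$$Q(z)=\Big(1-\frac z{x_o'}\Big)\prod_{v\in E,\ v\text{ far}}\Big(1-\frac z{x_v}\Big)\prod_{v\in B(E)}\Big(1-\frac z{x_v'}\Big).$$

This polynomial has degree at most $2|E|+1$. Since (6) fails, its coefficients are bounded by

$$C\Big(\Delta\prod_{v\in E}L_v\prod_{v\in B(E)}L_v\Big)^{-1}=o(1/\sigma).$$

By (4), $\int Q\,d\mu\to0$.

On the other hand, $Q(x_o)=1$ and $Q(x_o')=0$. The other points that may carry mass and are not among the listed roots of $Q$ are of two kinds.

- *The points $x_v,x_v'$ with $v$ near.* They have modulus at most $2\Delta$, while every root of $Q$ has modulus at least $\Delta/2$. So $|Q|\le5^{2d}$ there.
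- *The points $x_v'\in[-1,1]$ with $v$ far and $v\notin B(E)$.* Here $|x_v'|\asymp|x_v|\asymp L_v$. The first factor of $Q(x_v')$ is $O(L_v/\Delta)$. The factor with root $x_v$ is $O(\sigma^a/L_v)$. Each factor belonging to $w\ne v$ is $O(\max(1,L_v/L_w))$.

For a point of the second kind, every $w\in B(E)$ has $\ell_w<\ell_v$, because $\ell\mapsto\sum_{w\in E}(\ell_w-\ell)_+$ is nonincreasing. The factors belonging to such $w$ therefore contribute only $\sigma^{o(1)}$. Since $v\notin B(E)$,

$$|Q(x_v')|\le\sigma^{\,a-r-\sum_{w\in E}(\ell_w-\ell_v)_++o(1)}\longrightarrow0.$$

It follows that eventually $|\int Q\,d\mu|\ge1-2d\,5^{2d}\eta\ge1/2$. This contradiction proves (b). □

### 5.6 Proof of Lemma 6.

*Part 1.* Let $a=1/(N-1)$. The value $r=1/N$ is feasible, with $\ell\equiv r$.

Now let $r<1/N$, so that $a-r>N^{-2}$. Divide $[0,1/N]$ into $N^2$ intervals of length $N^{-3}$. For any $\ell\in[0,r]^V$, one of them contains $\ell_v$ for at least $N-1$ indices $v$. For a set $E$ of $N-1$ such indices, the sums in (7) are less than $N^{-2}$, so $B(E)=\emptyset$. The left side of (6) is then at most $Nr<1$. Hence $F(a)=1/N$.

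Next let $a>1/(N+1)$. For small $\rho>0$, take $r=a-\rho$ and $\ell_v=a-v\rho$ for $1\le v\le N^3$. The largest index in each $E$ belongs to $B(E)$. So the left side of (6) is at least $(N+1)(a-N^3\rho)\ge1$, and $F(a)<a$.

*Parts 2 and 3.* Let $a<a'$. If $r$ is feasible for $a$, then $r+a'-a$ is feasible for $a'$, with the same $\ell$ and the same sets $B(E)$. If $r<a$ is feasible for $a'$, it is feasible for $a$, because the sets $B(E)$ can only grow. Hence

$$F(a)\le F(a')\le F(a)+a'-a,$$

so $F$ is continuous and nondecreasing.

The graph of $F$ is defined by a first-order formula in linear inequalities with rational coefficients. By Fourier–Motzkin elimination, it is a finite Boolean combination of such inequalities. Any nonempty subset of $\mathbb R$ described in this way is a finite union of intervals with rational or infinite endpoints, so it contains a rational number.

For rational $a$, apply this to the set $\{F(a)\}$ to complete part 2. For part 3, apply it to $\{a\in[a',a'']:F(a)=r\}$, which is nonempty by the intermediate value theorem. □
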